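# Neuromorphic Encoding of Unstable Gauss–Markov Processes: The Exact Bitrate Threshold and the Distortion Near It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-based tracking model of Cuvelier, Ogden and Tanaka, in which an encoder sends one binary string every $\tau$ seconds, no prefix condition is imposed, and the empty string is free. Their lower bound on the bitrate is stated for stable sources. We determine how far it can be improved at large distortion when the source is unstable. Fix $\tau$ and any Gauss–Markov source with full-rank noise and an exponentially unstable mode. We show that the bound gives the exact bitrate threshold for finite mean squared error. At $\varepsilon$ bits per sample above this threshold, however, the least error is $\Theta(\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon})$ as $\varepsilon\to0$, with $\Gamma$ explicit. The earlier bound certifies at most order $1/\varepsilon$ if no mode is marginally stable. We also find the minimum bitrate to first order when $\tau\to0$ and the allowed distortion tends to infinity.

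## I. Introduction

An event-based encoder conveys information through the bits in its packets, through their lengths, and through the slots in which it is silent. Only the bits are charged. Cuvelier, Ogden and Tanaka [1] analyzed such encoders for vector Gauss–Markov sources. A packet of mean length $L$ has entropy at most
$$\theta(L)=L+(1+L)\log_2(1+L)-L\log_2L \tag{1}$$
bits [2]. Applying $\theta^{-1}$ to a causal rate-distortion function therefore bounds the mean length from below. The simulations in [1] lie well above this bound, and the authors ask for tighter ones.

We consider unstable sources, for which the bound tends to a positive limit as the distortion grows. We show that this limit is exact, but that approaching it costs exponentially more distortion than the bound suggests. We determine that cost up to a constant factor.

The reason can be described informally. To carry nearly $\theta(L)$ bits each, the packets must be nearly independent, with geometrically distributed lengths. The logarithm of the decoder's uncertainty volume then moves like a random walk. Process noise puts a floor under this walk, and the distortion constraint puts a ceiling over it. Confining the walk to an interval of width $S$ costs order $S^{-2}$ bits per step. The confined walk spends a fraction of order $S^{-3}$ of its time near the ceiling, where the error is exponential in $S$.

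### A. Related work

With fixed-length or prefix-free packets, the threshold for an unstable plant is given by the data-rate theorem [3], [4]. The exact alphabet size for a scalar plant is found in [5]. Kostina and Hassibi [6] bound the rate-cost tradeoff for general plants, and also consider codes without prefix constraints. Their lower bound approaches its limit as the reciprocal of the cost. Their upper bound on packet length is an entropy, so it does not fall below the classical threshold.

The closest precedent for our threshold is due to Pearson, Hespanha and Liberzon [7]. They treat a noiseless plant and a finite alphabet in which one symbol is free and the others have unit cost, and they characterize when stabilization is possible. Theorem 1(a) is an analogue for Gaussian noise and the length cost. Our main concern is the size of the error near the threshold. That timing can lower the bitrate needed for stabilization is known from [8], [9]. Guo and Kostina [10] solve the tracking problem for a class of scalar sources with unlimited timing resolution.

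Inverse-square penalties for a bounded buffer occur in dc-constrained coding [11] and in power control [12]. Our main tool, the function $e^{\beta s}\sin\kappa s$, is borrowed from Brunet and Derrida's analysis of fronts with a cutoff [13]. The same literature contains laws of the form $\exp(c/\sqrt\varepsilon)$ [14] and a correction of the form $3\ln\ln$ [15]. Our encoder uses arithmetic coding for channels with symbol costs [16] and subtractive dither [17], and one step of its analysis follows Hajek's drift method [18]. We prove the versions that we need.

### B. Our Contributions

For sources with full-rank noise and an exponentially unstable mode, we prove the following.

1. For fixed $\tau$, every encoder operating $\varepsilon$ bits per sample above the threshold has distortion at least $c\,\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon}$ when $\varepsilon$ is small.
2. A deterministic encoder matches this bound up to a constant factor. Complex eigenvalues, Jordan blocks, and additional stable or marginally stable modes are allowed.
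3. As $\tau\to0$ and the distortion tends to infinity, at any relative speed, the minimum bitrate is asymptotic to the larger of two explicit terms. One of them does not depend on $\tau$.

### C. Notation

Bold symbols are random vectors or packets. We write $\{0,1\}^*$ for the finite binary strings, including the empty one, and $\ell(a)$ for the length of $a$. Samples are written $\mathbf x(k)=\mathbf x_{k\tau}$, and $\mathbf x(0{:}k)=(\mathbf x(0),\dots,\mathbf x(k))$. The norm $\|\cdot\|$ is Euclidean. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the source and $\tau$. They may change from line to line.

## II. System Model and Problem Formulation

The source is the $\mathbb R^n$-valued process
$$d\mathbf x_t=A\mathbf x_t\,dt+B\,d\mathbf w_t,\qquad \mathbf x_0\sim\mathcal N(0,\Sigma_0),$$
where $\mathbf w_t$ is a standard Brownian motion, $BB^\top\succ0$ and $\Sigma_0\succ0$. The model is that of [1], except that $A$ is not Hurwitz. We assume that $A$ has $m\ge1$ eigenvalues with positive real part, counted with algebraic multiplicity. Denote these real parts by $\lambda_1\ge\dots\ge\lambda_m>0$, and put
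$$H=\lambda_1+\dots+\lambda_m,\qquad r=\tau H.$$

At time $k\tau$ the encoder draws a packet $\mathbf a(k)\in\{0,1\}^*$ from a stochastic kernel that may depend on $k$, $\mathbf x(0{:}k)$ and $\mathbf a(0{:}k-1)$. The packet arrives at once and intact. The decoder forms $\hat{\mathbf x}_t=\mathbb E[\mathbf x_t\mid\mathbf a(0{:}\lfloor t/\tau\rfloor)]$. The mean packet length and the distortion of a policy are
$$\bar L=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,\ell(\mathbf a(k)),\qquad
\bar D=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2dt.$$
We describe their tradeoff in two ways:
$$\mathcal L^*(D,\tau)=\inf\{\bar L/\tau:\bar D\le D\},\qquad \mathcal D^*(L,\tau)=\inf\{\bar D:\bar L\le L\}.$$
The first is the minimum bitrate of [1], in bits per second.

The stronger of the two bounds in [1] is its Theorem 2, whose proof does not use stability. It reads
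$$\tau\mathcal L^*(D,\tau)\ge\theta^{-1}\big(R(D,\tau)\big). \tag{2}$$
Here $R(D,\tau)$ is the least mutual information, in bits per sample, of a causal reconstruction of the samples whose extrapolation has distortion at most $D$. It satisfies $R\ge r/\ln2$ [6]. We use (2) only for comparison.

## III. Main Results

Define
$$L_0=\theta^{-1}\!\Big(\frac r{\ln2}\Big),\quad \beta_0=\ln\frac{2(1+L_0)}{L_0},\quad \sigma^2=L_0(1+L_0),\quad \Gamma=\frac{\pi\sigma\sqrt{2\beta_0}}{m}. \tag{3}$$

**Theorem 1.** *Fix a source as in Section II and $\tau>0$.*

*(a) $\mathcal D^*(L,\tau)$ is finite if and only if $L>L_0$.*

*(b) There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon}\le\mathcal D^*(L_0+\varepsilon,\tau)\le C\,\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon}.$$
*The upper bound is achieved by a deterministic encoder.*

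*(c) As $D\to\infty$,*
$$\tau\mathcal L^*(D,\tau)=L_0+\frac{\Gamma^2}{\big(\ln D+3\ln\ln D+O(1)\big)^2}.$$

**Remark 1.** If $A$ has no eigenvalue on the imaginary axis, the right side of (2) is $L_0+O(1/D)$. To see this, let $G$ and $W$ be the transition matrix and noise covariance of the sampled unstable coordinates. The matrix $P=\sum_{k\ge0}G^{-k}(G^{-k})^\top$ satisfies $P\prec GPG^\top$. Hence, for each $t\ge1$, some linear Gaussian sensor of these coordinates has steady-state error covariance $tP$. Its distortion is $O(t)$, and its information rate is
$$\frac12\log_2\frac{\det(GPG^\top+W/t)}{\det P}=\frac r{\ln2}+O(1/t).$$
Theorem 1 thus raises the excess over $L_0$ from $O(1/D)$ to $(1+o(1))\Gamma^2/\ln^2D$, and shows that it can be raised no further.

Theorem 1 holds the clock fixed. The next result lets the clock vary, and identifies when $L_0/\tau\sim H/\ln(1/\tau)$ stops being the leading term.

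**Theorem 2.** *Fix a source as in Section II. As $\tau\to0$ and $D\to\infty$, with no relation imposed between them,*
$$\mathcal L^*(D,\tau)=(1+o(1))\max\Big\{\frac H{\ln(1/\tau)},\ \frac{2\lambda_1}{\ln D}\Big\}.$$

## IV. Derivation of the Main Results

Section IV-A constructs a function $\Psi$ that is used in both halves of Theorem 1. Its Legendre transform gives the lower bound in Section IV-B. Its values are the cell volumes of the encoder in Section IV-C.

### A. Coordinates and a characteristic equation

Put $A$ in real Jordan form. Its unstable block is $\Omega+U$, where $\Omega$ is skew-symmetric, $U$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_m$, and $\Omega U=U\Omega$. Let $\mathbf z(k)\in\mathbb R^m$ be the unstable coordinates of $\mathbf x(k)$, rotated by $e^{-\Omega k\tau}$. Then
$$\mathbf z(k)=F\mathbf z(k-1)+\boldsymbol\xi(k),\qquad F=e^{U\tau},\qquad\det F=e^r. \tag{4}$$
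Each $\boldsymbol\xi(k)$ is a rotated copy of one nondegenerate Gaussian vector. It is independent of $(\mathbf x(0{:}k-1),\mathbf a(0{:}k-1))$.

For $0\le t<\tau$, the error at time $k\tau+t$ is $e^{At}(\mathbf x(k)-\hat{\mathbf x}(k))$ plus independent centered noise of bounded variance. Therefore
$$c\bar D_{\rm s}\le\bar D\le C(1+\bar D_{\rm s}),\qquad \bar D_{\rm s}:=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\mathbf x(k)-\hat{\mathbf x}(k)\|^2. \tag{5}$$

**Lemma 1.** *For small $\kappa>0$ there are real numbers $\beta=\beta(\kappa)$ and $L=L(\kappa)$, continuous in $\kappa$, such that $\zeta=\beta+\mathrm i\kappa$ satisfies*
$$\sum_{\ell\ge0}2^\ell e^{\zeta(L-\ell)}=e^r, \tag{6}$$
*and*
$$\beta=\beta_0+O(\kappa^2),\qquad L=L_0+\frac{\sigma^2\kappa^2}{2\beta_0}+O(\kappa^4). \tag{7}$$

*Proof.* Let $\Lambda(\zeta)=-\ln(1-2e^{-\zeta})$ for $\operatorname{Re}\zeta>\ln2$. By (1) and (3),
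$$\beta_0>\ln2,\qquad\Lambda'(\beta_0)=-L_0,\qquad\Lambda''(\beta_0)=\sigma^2,\qquad\beta_0L_0+\Lambda(\beta_0)=r.$$
It suffices to solve $\zeta L+\Lambda(\zeta)=r$. The imaginary part divided by $\kappa$, and the real part, give the equations
$$L+\Lambda'(\beta)+O(\kappa^2)=0,\qquad \beta L+\Lambda(\beta)-\tfrac12\kappa^2\Lambda''(\beta)+O(\kappa^4)=r.$$
Both left sides are analytic in $(\beta,L,\kappa^2)$. The equations hold at $(\beta_0,L_0,0)$, where the Jacobian in $(\beta,L)$ has rows $(\sigma^2,1)$ and $(0,\beta_0)$. The implicit function theorem gives the solution and (7). ∎

Through Section IV-D, $\kappa$ is sufficiently small, $\beta$ and $L$ are given by Lemma 1, and constants do not depend on $\kappa$. Put
$$S=\frac\pi\kappa,\quad M=e^{2\beta S/m},\quad\phi(s)=\frac{\sin\kappa s}\kappa,\quad\Psi(s)=e^{\beta s}\phi(s),\quad d(s)=\min\{s,S-s\}.$$
On $[0,S]$ we have $\frac2\pi d\le\phi\le d$. Since $\Psi(s)=\kappa^{-1}\operatorname{Im}e^{\zeta s}$, equation (6) gives, for every real $s$ and integer $j\ge0$,
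$$\sum_{0\le\ell<j}2^\ell\,\Psi(s+L-\ell)=e^r\big[\Psi(s)-2^j\Psi(s-j)\big]. \tag{8}$$

### B. A lower bound from the posterior volume

Fix $\gamma$ with $1/\beta_0<\gamma<1/\ln2$. On $(0,S)$,
$$\frac{\Psi'}\Psi=\beta+\kappa\cot\kappa s,\qquad\frac{\Psi''}\Psi=\beta^2-\kappa^2+2\beta\kappa\cot\kappa s,\qquad\kappa\cot\kappa s\ge-\frac1{S-s}.$$
Hence there is a constant $K_1\ge1$ such that, with $s_+=S-K_1$,
$$\Psi''>0\quad\text{and}\quad0<\Psi\le\gamma\Psi'\quad\text{on }(0,s_+]. \tag{9}$$
Set $s_-=L+3$, $v_\pm=\Psi'(s_\pm)$ and $v_*=e^{-r}\Psi'(s_+-L)$. Then $v_-\le C$ and $v_*\ge ce^{\beta S}>v_-$. After multiplying $\mathbf z$ by a constant, we may assume that the densities of $\mathbf z(0)$ and of every $\boldsymbol\xi(k)$ are at most $e^{-r}/v_-$.

Fix any policy, and let $P_k$ be the conditional law of $\mathbf a(k)$ given $\mathbf a(0{:}k-1)$. Define
$$V_{-1}=v_-,\qquad V_k=\max\{v_-,\ e^rV_{k-1}P_k(\mathbf a(k))\}.$$
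The next lemma shows that $V_k$ measures the decoder's uncertainty.

**Lemma 2.** *On the event $V_k>v_-$,*
$$\mathbb E\big[\|\mathbf x(k)-\hat{\mathbf x}(k)\|^2\mid\mathbf a(0{:}k)\big]\ge cV_k^{2/m}.$$

*Proof.* We show by induction that the density of $\mathbf z(k)$ given $\mathbf a(0{:}k-1)$ is at most $e^{-r}/V_{k-1}$. This holds for $k=0$. If it holds for $k$, Bayes' rule bounds the density of $\mathbf z(k)$ given $\mathbf a(0{:}k)$ by
$$\frac1{e^rV_{k-1}P_k(\mathbf a(k))}. \tag{10}$$
Applying $F$ divides this bound by $e^r$. The density of a sum of independent vectors is at most the smaller of their two density bounds. So (4) gives the claim for $k+1$.

If $V_k>v_-$, then (10) equals $1/V_k$. Every ball of volume $V_k/2$ then has posterior probability at most $1/2$. The conditional mean squared error of any estimate of $\mathbf z(k)$, and hence of $\mathbf x(k)$, is at least $cV_k^{2/m}$. ∎

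We now assign a price to volume. For $v=\Psi'(s)$ with $s\in[s_-,s_+]$, let
$$g(v)=s-\Psi(s)/v.$$
Extend $g$ continuously by constants to $[0,v_-]$ and $[v_+,\infty)$. On $(v_-,v_+)$ we have $vg'(v)=\Psi(s)/\Psi'(s)\in(0,\gamma]$. Thus $g$ is bounded, nondecreasing and $\gamma$-Lipschitz in $\ln v$. Also $g\ge s_--\gamma>L+1$.

**Lemma 3.** *For every $v\ge v_-$ and every probability mass function $P$ on $\{0,1\}^*$,*
$$\sum_aP(a)\big[\ell(a)+g(e^rvP(a))\big]\ge L+g(v)-C\,\mathbb 1\{v>v_*\}.$$

*Proof.* We may assume that $P$ has finite mean length. Write $v_a=e^rvP(a)$.

Suppose first that $v\le v_*$. Then $v=\Psi'(s)$ for some $s\in[s_-,s_+-L]$, and every $v_a\le v_+$. We claim that, for $0\le u\le v_+$,
$$u\,(t-g(u))\le\begin{cases}0,&t\le L+1,\\ \Psi(t),&L+1<t\le s_+.\end{cases} \tag{11}$$
The first case follows from $g>L+1$. In the second case, if $u=\Psi'(s')\ge v_-$, the left side is $\Psi(s')+\Psi'(s')(t-s')$. This is at most $\Psi(t)$ by convexity. If $u<v_-$, the left side is at most $\max\{0,v_-(t-g(v_-))\}\le\Psi(t)$.

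Apply (11) with $u=v_a$ and $t=s+L-\ell(a)$. Let $j=\lceil s\rceil-1$, so that $t>L+1$ exactly when $\ell(a)<j$. There are $2^\ell$ strings of length $\ell$. Moreover $\Psi(s-j)>0$, because $s-j\in(0,1]$. By (8),
$$\sum_av_a\big[s+L-\ell(a)-g(v_a)\big]\le\sum_{\ell<j}2^\ell\Psi(s+L-\ell)\le e^r\Psi(s)=e^rv\,(s-g(v)).$$
Dividing by $\sum_av_a=e^rv$ proves the assertion.

Now suppose that $v>v_*$. Monotonicity and the Lipschitz bound give $g(v_a)\ge g(v)+\gamma\ln P(a)$. Gibbs' inequality gives
$$\sum_aP(a)\big[\ell(a)+\gamma\ln P(a)\big]\ge-\gamma\ln\sum_ae^{-\ell(a)/\gamma}.$$
The right side is a finite constant because $1/\gamma>\ln2$. ∎

**Proposition 1.** *Every policy satisfies $\bar L+C\bar D/M\ge L$.*

*Proof.* Apply Lemma 3 with $v=V_{k-1}$ and $P=P_k$. Since $g$ is constant below $v_-$,
$$\mathbb E\,\ell(\mathbf a(k))+\mathbb E\,g(V_k)\ge L+\mathbb E\,g(V_{k-1})-C\,\mathbb P(V_{k-1}>v_*).$$
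By Lemma 2 and $v_*^{2/m}\ge cM$,
$$\mathbb P(V_k>v_*)\le C\,\mathbb E\|\mathbf x(k)-\hat{\mathbf x}(k)\|^2/M.$$
Average over $k<K$ and let $K\to\infty$. The terms in $g$ telescope and are bounded in $K$, so (5) completes the proof. ∎

### C. A matching encoder

Both ends keep a token bucket whose level $s$ gains $L$ per slot and pays for the packet. They also keep an estimate $\tilde{\mathbf z}$ whose error $\mathbf e=\mathbf z-\tilde{\mathbf z}$ lies in a box of volume $\Psi(s)$. For now they share a dither sequence, which we remove in Proposition 2.

For a vector $b$ of side lengths, let $\mathcal B(b)=\prod_i[-b_i/2,b_i/2)$. Every $y\in\mathbb R^m$ is uniquely the sum of a residue $(y\bmod b)\in\mathcal B(b)$ and a vector $(\nu_ib_i)_i$ with $\nu\in\mathbb Z^m$. We call $\nu$ the *quotient*. Integer vectors are written in a self-delimiting code of length at most $C\ln(2+\|\nu\|)$.

**States.** The design uses constants $d_0\ge2L_0+4$ and $0<\eta\le\min\{1,\beta_0/(2m^2)\}$, fixed in Lemmas 5 and 6. A *state* is a pair $(s,\delta)$ with $0<s<S$, $\delta\in\mathbb R^m$ and $\sum_i\delta_i=0$. Writing $d=d(s)$, its box has sides
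$$\ln b_i=\frac1m\ln\Psi(s)+\eta\Big(\frac{m+1}2-i\Big)d+\delta_i. \tag{12}$$
Every box $\mathcal B(b)$ of volume $\Psi(s)$ has this form for exactly one $\delta$. The middle term makes the off-diagonal entries of $F$ negligible when $d$ is large.

A state is *admissible* if $d\ge d_0$ and $\|\delta\|\le\eta d/4$. In that case the last two terms of (12) total at most $\beta d/(2m)$ in absolute value. Since $d\le s\le S-d$ and $1\le\phi(s)\le d$, admissible states satisfy
$$b_{i+1}\le e^{-\eta d/2}b_i,\qquad b_m\ge e^{cd},\qquad b_1^2\le CMe^{-cd},\qquad\Big|\ln b_i-\frac{\beta s}m\Big|\le Cd. \tag{13}$$

Put $s_a=s+L-\ell(a)$. If $\ell(a)\le d/2$, then $|s_a-s|\le d/2$, and so
$$d/2\le d(s_a)\le3d/2. \tag{14}$$
Call $a$ *usable* if $\ell(a)\le d/2$ and $d(s_a)\ge d_0$.

**One slot.** Suppose that the state is admissible and $\mathbf e\in\mathcal B(b)$. The prediction error in the next slot is $\mathbf e^-=F\mathbf e+\boldsymbol\xi$. Let $b_i^+=e^{\tau\lambda_i}b_i$, and let $i^*$ be the first index that maximizes $\delta_i$.

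1. *Label.* Cut $\mathcal B(b^+)$ across axis $i^*$ into slabs, in a fixed order. There is one slab of volume $\Psi(s_a)$ for each usable $a$, and a remaining slab labelled $*$. The slabs fit by (8) with $j=\lfloor d/2\rfloor+1$, since $\Psi(s-j)>0$. Find the slab containing $\mathbf e^-\bmod b^+$.

2. *Update.* A slab labelled $a$ is a translate of the box of a unique state $(s_a,\delta')$.
   - If this state is admissible, adopt it. The new error is the residue minus the center of the slab.
   - If it is not, make a *shape reset* to $(s_a,0)$.
   - If the label is $*$, reset to $(s,0)$.

   In either reset, the new error is $(\mathbf e^-+\mathbf u)\bmod b'$. Here $b'$ is the new vector of sides and $\mathbf u$ is a fresh dither, uniform on $\mathcal B(b')$.

3. *Packet.* If there is no reset and $\mathbf e^-\in\mathcal B(b^+)$, send $a$. Otherwise send an *escape*: $\lfloor d/2\rfloor+1$ ones, followed by descriptions of the label and a quotient. The quotient is that of the reset if there is one, and that of Step 1 otherwise.

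The decoder recognizes an escape by its length. In every case it learns the new state and the difference between $\mathbf e^-$ and the new error, which it adds to $F\tilde{\mathbf z}$. The new state is admissible, and its box contains the new error. By (13) and (14), each quotient has norm at most $C(e^{Cd}+\|\boldsymbol\xi\|)$. Hence
$$\text{length of an escape}\le C(d+\|\boldsymbol\xi\|). \tag{15}$$

**Analysis.** Start from the state $(S/2,0)$, with the error uniform on its box. Denote the successive states by $(s_k,\delta(k))$ and let $d_k=d(s_k)$.

Put $q_\ell=2^\ell e^{\beta(L-\ell)-r}$, so that $q_\ell\le Ce^{-c\ell}$. At $\kappa=0$ these weights form the geometric law with mean $L_0$ and variance $\sigma^2$. Since $\kappa\le\pi/(2d)$, (7) gives
$$\sum_{\ell\le d/2}q_\ell(L-\ell)=O(d^{-2}),\qquad\sum_{\ell\le d/2}q_\ell(L-\ell)^2=\sigma^2+O(d^{-2}). \tag{16}$$

**Lemma 4.** *Given the labels so far, the error is uniform on the current box, and the next label is independent of the next noise $\boldsymbol\xi$. That label has usable length $\ell$ with probability*
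$$q_\ell\,\phi(s+L-\ell)/\phi(s). \tag{17}$$
*Under the same conditioning,*
$$\mathbb P(\text{label }*)\le Ce^{-cd},\qquad\mathbb P\big(\mathbf e^-\notin\mathcal B(b^+)\mid\boldsymbol\xi\big)\le C(1+\|\boldsymbol\xi\|)e^{-cd}. \tag{18}$$

*Proof.* We use induction, conditioning on the labels only and not on the quotients. Given also $\boldsymbol\xi$ and $\mathbf e_{i+1},\dots,\mathbf e_m$, the coordinate $\mathbf e_i^-$ is uniform on an interval of length $b_i^+$ with center $\sum_{j>i}F_{ij}\mathbf e_j+\boldsymbol\xi_i$. Its residue is therefore uniform and independent of the later residues.

Thus $\mathbf e^-\bmod b^+$ is uniform on $\mathcal B(b^+)$ for every value of $\boldsymbol\xi$. This box has volume $e^r\Psi(s)$, which gives the independence and (17). Given the label, the residue is uniform on its slab. After a reset, the dither makes the new error uniform. This completes the induction.

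Coordinate $i$ falls outside $\mathcal B(b^+)$ with probability at most the absolute value of the above center divided by $b_i^+$. So (13) gives the second bound in (18). The first bound is trivial for $d<2d_0$. For $d\ge2d_0$, all lengths $\ell\le d/2$ are usable. Then (8) gives
$$\mathbb P(\text{label }*)=(2e^{-\beta})^j\phi(s-j)/\phi(s)\le Ce^{-cd},\qquad j=\lfloor d/2\rfloor+1.\qquad∎$$

In particular, $(s_k)$ is a Markov chain whose law does not depend on $\eta$. The next lemma is the source of the factor $\varepsilon^{3/2}$ in the upper bound.

**Lemma 5.** *If $d_0$ is large enough, then for all small $\kappa$ and every $N$,*
$$\sum_{k<N}\mathbb E\,d_k^{-7/2}\le C(1+N\kappa^3).$$

*Proof.* On $(0,S)$ define
$$h(s)=\Big(\frac\pi2-\kappa s\Big)\cos\kappa s-\phi(s)^{-1/2},\qquad f=h/\phi.$$
Using $\phi''=-\kappa^2\phi$ and $\phi'^2+\kappa^2\phi^2=1$, we get
$$h''+\kappa^2h=2\kappa^3\phi-\phi^{-5/2}\big(\tfrac34\phi'^2+\tfrac32\kappa^2\phi^2\big)\le2\kappa^3\phi-\tfrac34\phi^{-5/2}. \tag{19}$$

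Fix $s$ with $d\ge2L_0+4$, and let $Q(t)=h(t)-f(s)\phi(t)$. Then $Q(s)=0$ and $Q''(s)=h''(s)+\kappa^2h(s)$. We have $f(s)=O(1/d)$. For $|t-s|\le d/2$ and $i=1,2,3$, we also have $h^{(i)}(t)=O(d^{-i})$ and $\phi^{(i)}(t)=O(d^{1-i})$. Hence $Q^{(i)}(t)=O(d^{-i})$. Taylor's formula, (16) and (19) give
$$\frac1{\phi(s)}\sum_{\ell\le d/2}q_\ell\,Q(s+L-\ell)\le\sigma^2\kappa^3-\tfrac38\sigma^2d^{-7/2}+O(d^{-4}). \tag{20}$$
Choose $d_0$ so that the right side is at most $\sigma^2(\kappa^3-\frac14d^{-7/2})$ for $d\ge d_0$.

By (17), the drift $\mathbb E[f(s_{k+1})-f(s_k)\mid s_k=s]$ is the left side of (20) with the unusable lengths omitted. We check that the omitted terms are nonnegative. For such a length, $s'=s+L-\ell$ satisfies $d_0/2\le d(s')<d_0\le d<2d_0$, by (14). Now $f(S-t)=f(t)$. As $\kappa\to0$, $f$ converges in $C^1[d_0/2,2d_0]$ to $\pi/(2t)-t^{-3/2}$, whose derivative is negative there. So $f(s')\ge f(s)$ for small $\kappa$, that is, $Q(s')\ge0$.

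The drift is therefore at most $\sigma^2(\kappa^3-\frac14d^{-7/2})$. Sum over $k$ and use $|f(s_k)|\le C$. ∎

It remains to show that cutting the relatively longest side keeps the box in shape.

**Lemma 6.** *If $\eta$ is small enough, then for all small $\kappa$ and every $N$,*
$$\sum_{k<N}\mathbb E\big[d_k\,\mathbb 1\{\text{the step from state }k\text{ is a shape reset}\}\big]\le C(1+N\kappa^3).$$

*Proof.* Let $(s',\delta')$ be the state of the selected slab, before any reset. For the label $*$, put $(s',\delta')=(s,\delta)$. Define
$$X=\|\delta\|-\eta d/8,\qquad X'=\|\delta'\|-\eta d(s')/8,\qquad\Delta=\delta'-\delta.$$
The value of $X$ at the next state is at most $X'$.

For a usable length $\ell$,
$$|\phi(s')/\phi(s)-1|\le\pi|L-\ell|/(2d)\le\pi/4. \tag{21}$$
For $i\ne i^*$, side $i$ is multiplied by $e^{\tau\lambda_i}$. So (12) gives
$$\Delta_i=\tau\lambda_i-\frac\beta m(L-\ell)+O\big((\eta+1/d)(1+\ell)\big),$$
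with a constant independent of $\eta$. Since $\sum_i\Delta_i=0$, both $\|\Delta\|$ and $|X'-X|$ are at most $C(1+\ell)$. By (17) and (21), they have uniformly exponential tails.

Suppose that $\|\delta\|\ge K_2$, where $K_2\ge2d_0$ is a large constant. Admissibility gives $d\ge K_2$. By (16)–(18) and (21), $\mathbb E\Delta_i=\tau\lambda_i+O(\eta+1/K_2)$ for $i\ne i^*$. This is at least $\tau\lambda_m/2$ if $\eta$ is small and $K_2$ is large. Since $\sum_i\delta_i=0$, we have $\sum_i(\delta_{i^*}-\delta_i)\ge\|\delta\|$. Therefore
$$\mathbb E\langle\delta,\Delta\rangle=-\sum_{i\ne i^*}(\delta_{i^*}-\delta_i)\,\mathbb E\Delta_i\le-\frac{\tau\lambda_m}2\|\delta\|.$$
Now use
$$\|\delta+\Delta\|\le\|\delta\|+\frac{\langle\delta,\Delta\rangle}{\|\delta\|}+\frac{\|\Delta\|^2}{2\|\delta\|}.$$
It gives $\mathbb E[X'-X]\le-\tau\lambda_m/2+O(\eta+1/K_2)$. Fix $\eta$ and $K_2$ so that this is at most $-\tau\lambda_m/4$. The exponential tails and $e^y\le1+y+y^2e^{|y|}$ then give a small constant $\alpha>0$ with $\mathbb Ee^{\alpha X'}\le(1-c)e^{\alpha X}$.

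If instead $\|\delta\|<K_2$, then $\mathbb Ee^{\alpha X'}\le Ce^{\alpha X}\le Ce^{-cd}$. In both cases,
$$\mathbb Ee^{\alpha X'}\le(1-c)e^{\alpha X}+Ce^{-cd}.$$
Sum along the chain, where initially $X\le0$. Lemma 5 gives $\sum_{k<N}\mathbb Ee^{\alpha X_k'}\le C(1+N\kappa^3)$. At a shape reset, $X'>\eta d(s')/8\ge\eta d/16$, and so $d\le Ce^{\alpha X'}$. ∎

**Proposition 2.** *Some deterministic policy has $\bar L\le L+C\kappa^3$ and $\bar D\le C\kappa^3M$.*

*Proof.* Divide time into blocks of $N=\lceil\kappa^{-4}\rceil$ slots, so that $S\le\pi N\kappa^3$. All estimates start at zero.

*Starting a block.* In the first slot, reset to $(S/2,0)$ with a fresh dither. Also round the prediction error of the other $n-m$ coordinates to an integer vector. The packet consists of this vector and the quotient of the reset. In the remaining slots, follow Steps 1–3 and predict the other coordinates in open loop.

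Those coordinates have no exponentially growing mode, so their mean squared error is at most $CN^{2n}$. By (13), the error $\mathbf e$ inherited from the previous block has norm at most $C\sqrt M$. The first packet therefore has expected length $O(S)$. Both statements hold for all values of the earlier dithers.

*Length.* The number $L+s_k-s_{k+1}$ equals $\ell(a)$ for the label $a$, and $L$ for the label $*$. So the ordinary packets of a block have total length at most $NL+S$.

Let $J_1$ be the total length of the first packet and the escapes. An escape is caused by $\mathbf e^-\notin\mathcal B(b^+)$, by the label $*$, or by a shape reset. By (15) and Lemma 4, the first two causes cost at most $C\,\mathbb E[d_ke^{-cd_k}]$ in step $k$. The label is independent of $\boldsymbol\xi$, so (15) and Lemma 6 bound the cost of the third. With Lemma 5,
$$\mathbb EJ_1\le CN\kappa^3.$$

*Distortion.* Let $J_2$ be the sum of the squared errors at the sampling times of the block. By (13) and Lemma 5,
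$$\mathbb EJ_2\le CM\sum_{k<N}\mathbb Ee^{-cd_k}+CN^{2n+1}\le CN\kappa^3M.$$
The last step uses that $M$ is exponential in $1/\kappa$.

*Removing the dither.* Generate the dithers of a block by scaling $N$ independent uniform vectors in the unit cube. Suppose that those of the earlier blocks have been fixed. By Markov's inequality, there is a value of these $N$ vectors for which the conditional expectations of $J_1$ and $J_2$ are both at most three times their bounds. Fix that value and continue with the next block.

The resulting policy is deterministic. The conditional mean is at least as accurate as our estimate, so (5) gives the claim. ∎

### D. Proof of Theorem 1

For small $\varepsilon$, use (7) and continuity to choose a small $\kappa$ with $L(\kappa)-\kappa^3=L_0+\varepsilon$. Proposition 1 gives $\mathcal D^*(L_0+\varepsilon,\tau)\ge c\kappa^3M$. Choosing instead $L(\kappa)+C\kappa^3=L_0+\varepsilon$, with the constant of Proposition 2, gives $\mathcal D^*(L_0+\varepsilon,\tau)\le C\kappa^3M$.

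For either choice, $\varepsilon=\frac{\sigma^2\kappa^2}{2\beta_0}(1+O(\kappa))$. Hence $\kappa^3$ is of order $\varepsilon^{3/2}$, and
$$\ln M=\frac{2\pi\beta}{m\kappa}=\frac\Gamma{\sqrt\varepsilon}+O(1).$$
This proves (b).

Finiteness above $L_0$ follows by monotonicity. If a policy has $\bar L\le L_0$, Proposition 1 gives $\bar D\ge c\kappa^2M$ for every small $\kappa$, so $\bar D=\infty$. This proves (a).

For (c), define $\varepsilon$ by $\Gamma/\sqrt\varepsilon=\ln D+3\ln\ln D+t$, with $t$ fixed. Then $\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon}=(\Gamma^3e^t+o(1))D$. By (b), for large $D$, a sufficiently negative $t$ gives $\tau\mathcal L^*(D,\tau)\le L_0+\varepsilon$. A sufficiently positive $t$ gives the reverse inequality. ∎

### E. Proof of Theorem 2

In this subsection, constants do not depend on $\tau$ or $D$.

*Lower bound.* Theorem 1(a) gives $\mathcal L^*\ge L_0/\tau$. Since $\theta(L)\ln2\sim L\ln(1/L)$ as $L\to0$, we have $L_0/\tau\sim H/\ln(1/\tau)$.

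For the second term, let $t\ge T\ge1$, and let $E_t$ be the event that all packets in $(t-T,t]$ are empty. On $E_t$, the estimate $\hat{\mathbf x}_t$ agrees with a fixed function of the packets sent by time $t-T$. Given those packets and the source up to that time, $\mathbf x_t$ is Gaussian. Its variance in some direction is at least $ce^{2\lambda_1T}$. Thus, for every $\rho>0$,
$$\mathbb P(E_t)\le C\rho e^{-\lambda_1T}+\rho^{-2}\,\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2.$$
Outside $E_t$, the window contains at least one bit. Averaging over $t$ gives
$$T\mathcal L^*(D,\tau)\ge1-C\rho e^{-\lambda_1T}-D/\rho^2.$$
Take $\rho=\sqrt D\ln D$ and $e^{\lambda_1T}=\sqrt D\ln^2D$. Then $\mathcal L^*\ge(1-o(1))\,2\lambda_1/\ln D$.

*Upper bound.* Fix $\chi\in(0,1)$. Let $T$ be the largest multiple of $\tau$ not exceeding
$$\chi\min\Big\{\frac{\ln(1/\tau)}H,\ \frac{\ln D}{2\lambda_1}\Big\}.$$
Then $T\to\infty$. Work in real Jordan coordinates, and put $\lambda_j=0$ for $j>m$. Starting from $\mathbf y_{-1}=0$, round $\mathbf x_{iT}-e^{AT}\mathbf y_{i-1}$ to the nearest integer vector $\boldsymbol\nu_i$. Set $\mathbf y_i=e^{AT}\mathbf y_{i-1}+\boldsymbol\nu_i$, so that $\mathbf x_{iT}-\mathbf y_i$ lies in the unit cube centered at zero.

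Coordinate $j$ of $\boldsymbol\nu_i$ has second moment at most $CT^{2n}e^{2\lambda_jT}$. Call $\nu$ typical if $|\nu_j|\le T^{n+2}e^{\lambda_jT}$ for all $j$. Then $\boldsymbol\nu_i$ is atypical with probability $O(T^{-4})$. There are at most $(3T^{n+2})^ne^{HT}$ typical vectors, which is eventually less than $1/\tau$.

Assign each typical vector its own slot in $[iT,iT+1)$, and signal it by a single bit in that slot. Send an atypical vector at time $iT$, as a string of length between $2$ and $C\ln(e+\|\nu\|)$. Jensen's inequality gives $\mathbb E\ln^2(e+\|\boldsymbol\nu_i\|)=O(T^2)$. By Cauchy–Schwarz, atypical vectors cost $O(1/T)$ expected bits per frame. The bitrate is therefore at most $(1+o(1))/T$.

At every time $t\ge1$, the decoder knows some $\mathbf y_i$ with $t-iT\le T+1$. Its mean squared error is at most $CT^{2n}e^{2\lambda_1T}$, which is eventually below $D$. Letting $\chi\to1$ completes the proof. ∎

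## V. Numerical Example

Take a scalar source with $e^{A\tau}=8$. With prefix-free packets, the threshold is three bits per sample. Since $\theta(1)=3$, the event-based threshold is $L_0=1$. Here $\beta_0=\ln4$, $\sigma^2=2$ and $\Gamma=2\pi\sqrt{2\ln2}\approx7.40$.

The table evaluates the two orders of growth. It omits the constant factors and is not a simulation.

| Bits per sample | Bound (2): $1/\varepsilon$ | Theorem 1: $\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon}$ |
|---|---|---|
| $1.1$ | $10$ | $4.6\times10^{8}$ |
| $1.01$ | $100$ | $1.3\times10^{29}$ |

## VI. Discussion and Future Work

For unstable sources, the full saving promised by $\theta^{-1}$ can be realized in the limit, but the minimum bitrate approaches that limit only at the speed $1/\ln^2D$. The derivation of (2) retains the average information per packet and discards its fluctuations. Lemmas 2 and 3 account for the fluctuations, and Proposition 2 shows that nothing else is lost beyond a constant factor in distortion.

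Our results do not cover the Hurwitz case studied in [1], where the bitrate reaches zero at a finite distortion. The constants in Theorem 1 depend on $\tau$, and Theorem 2 gives only the leading term when $\tau$ varies. An expansion uniform in $\tau$ would join the two. We also do not know whether the ratio of $\mathcal D^*(L_0+\varepsilon,\tau)$ to $\varepsilon^{3/2}e^{\Gamma/\sqrt\varepsilon}$ converges.

## References

[1] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes," arXiv:2309.06504, 2023.

[2] W. Szpankowski and S. Verdú, "Minimum expected length of fixed-to-variable lossless compression without prefix constraints," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

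[5] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[6] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE CDC*, 2006.

[9] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[10] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

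[11] T. M. Chien, "Upper bound on the efficiency of dc-constrained codes," *Bell Syst. Tech. J.*, vol. 49, 1970.

[12] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, 1997.

[14] N. Gantert, Y. Hu, and Z. Shi, "Asymptotics for the survival probability in a killed branching random walk," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 47, 2011.

[15] É. Brunet, B. Derrida, A. H. Mueller, and S. Munier, "Phenomenological theory giving the full statistics of the position of fluctuating pulled fronts," *Phys. Rev. E*, vol. 73, 2006.

[16] S. A. Savari and R. G. Gallager, "Arithmetic coding for finite-state noiseless channels," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[17] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

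[18] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
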